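\documentclass[12pt,journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite,algorithm}
\usepackage[noend]{algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newenvironment{Proof}{\medskip\par\noindent{\bf Proof:}\ }{\hfill$\blacksquare$\par\medskip}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cC}{\mathcal{C}}
\allowdisplaybreaks

\begin{document}
\title{Optimal Equilibrium Rates for Online Influence Maximization Games Over Social Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the online influence maximization game of Bastopcu, Etesami and Ba\c{s}ar, in which $m$ influencers spread their budgets over $K$ randomly drawn campaigns. They obtained an $\epsilon$-Nash equilibrium with $\epsilon=\mathcal{O}(1/\sqrt K)$ when all budgets are public. We determine the optimal order of $\epsilon$ for every instance in which no individual starts out fully committed to one influencer. It is $0$, $\Theta(\log K/K)$ or $\Theta(\log^2K/K)$, according to an explicit criterion. The last case occurs only if some influencer has one of finitely many exceptional budget rates. A single decentralized algorithm attains both nonzero rates for any $m$, without knowing the distribution of the campaigns or the budgets of the competitors. The matching lower bounds hold even for a central planner who knows both. When fully committed individuals are allowed, we show that $\mathcal{O}(\log K/K)$ remains achievable at all non-exceptional budget rates, and we exhibit an exceptional instance on which $1/\sqrt K$ cannot be improved.
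\end{abstract}

\section{Introduction}

An advertiser or a political party with a fixed budget must decide how much to spend on today's audience before it has seen tomorrow's. When several such \emph{influencers} compete, the value of a unit of budget also depends on what the rivals will spend later, and they face the same uncertainty. Once all campaigns are over, each influencer can work out how much more it could have earned by distributing its budget differently. In this paper, we ask how small these gains can be made for all influencers at once.

We work in the model of Bastopcu, Etesami and Ba\c{s}ar \cite{BEB}. There are $n$ individuals, $m$ influencers and $K$ campaigns. Every campaign begins with freshly drawn opinions, which are shifted by the investments and then averaged over the network by the DeGroot dynamics \cite{DeGroot}. The main result of \cite[Theorems 3 and 4]{BEB} is that dual mirror descent, run by all influencers, gives an $\epsilon$-Nash equilibrium with $\epsilon=\mathcal{O}(1/\sqrt K)$. It requires every influencer to know all budgets and, for $m>2$, all initial dual variables. We replace this bound by the optimal one and remove these requirements.

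\subsection{Related Works}

Open-loop equilibria of a dynamic influence game were studied in \cite{Etesami}. The online game was introduced in \cite{BEB}, whose analysis builds on \cite{BLM}. We know of no better rate for this game, and of no lower bound.

Much more is known about online allocation by a single decision maker. Re-solving with the remaining budget per remaining round \cite{JK} gives logarithmic or nearly logarithmic regret under nondegeneracy conditions \cite{LiYe,Ma}, and logarithmic lower bounds appear in \cite{Lueker,Bray}. For degenerate problems, the fluid solution can be rounded to a nearby boundary. This idea appears as thresholding in \cite{BW}, as conservativeness with respect to gaps in \cite{BKK}, and as boundary attraction in \cite{JMZ}. The last two papers obtain regret $\mathcal{O}(\log^2K)$ for accept/reject problems. Zhang \cite{Zhang} recently proved, using Bellman certificates, that $\log^2K$ is tight for a multi-secretary instance with a gap in its support. Our algorithm takes the remaining-budget target and the rounding idea from this literature, and our $\log^2K$ regime is the counterpart for games of the one in \cite{BKK,Zhang}. These results do not apply to the game directly. The rewards of one influencer are not i.i.d., because they depend on the adaptive spending of the others, and degeneracy is a property of the equilibrium rather than of a given reward distribution.

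For several budgeted players, \cite{BG} shows that adaptive pacing is an approximate equilibrium in large auction markets, and \cite{FST} studies how a pacing algorithm can be manipulated. Reference \cite{Kelly} proves convergence of gradient play in proportional allocation games with per-round budgets, where saving for later is not an option. The strong monotonicity and contraction arguments in Section~\ref{sec:fluid} are of a standard kind \cite{Rosen,FP}.

\subsection{Contributions and Organization}

Let $\epsilon_K^*$ be the best $\epsilon$ that online policies can achieve.
\begin{itemize}
\item In Section~\ref{sec:fluid}, we use a static fluid game to classify the instances without fully committed individuals as \emph{balanced}, \emph{regular} or \emph{critical}.
\item In Section~\ref{sec:upper}, we give a decentralized algorithm that achieves $\epsilon=\mathcal{O}(\log^2K/K)$ on critical instances and $\epsilon=\mathcal{O}(\log K/K)$ on all the others (Theorem~\ref{thm:upper}).
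\item In Section~\ref{sec:lower}, we prove matching lower bounds for \emph{every} regular and \emph{every} critical instance (Theorem~\ref{thm:lower}). Together, these results give
\begin{align}\label{eq:main}
\epsilon_K^*=\begin{cases}0&\text{on balanced instances,}\\ \Theta(\log K/K)&\text{on regular instances,}\\ \Theta(\log^2K/K)&\text{on critical instances.}\end{cases}
\end{align}
\item In Section~\ref{sec:committed}, we allow fully committed individuals. We show that $\epsilon_K^*=\mathcal{O}(\log K/K)$ at non-exceptional budget rates, while $\epsilon^*_K=\Omega(1/\sqrt K)$ can occur at exceptional ones (Theorems~\ref{thm:generic} and~\ref{thm:sqrt}). Unlike the constants in \cite{BEB}, ours depend on the distribution, and we show that this is unavoidable.
\end{itemize}

\section{System Model and Problem Formulation}

In round $k\in[K]$, a \emph{scenario} $\omega_k$ is drawn independently from a distribution $p$ with finite support $\Omega$ and is shown to all influencers. A scenario consists of an opinion matrix $x\in[0,1]^{n\times m}$ and a campaign duration $T$. We allow $\sum_jx_{ij}\le1$, which covers both the game and the single-influencer problem of \cite{BEB}. The network, with Laplacian $L$, gives individual $i$ the weight $\rho_i=(\mathbf 1^\top e^{-LT})_i$. These weights are positive and sum to $n$.

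We call a pair $c=(\omega,i)\in\cC=\Omega\times[n]$ a \emph{cell}. We write $x_{cj}$ and $\rho_c$ for its opinions and weight, and $q_c=q(\omega)$ for any distribution $q$ on $\Omega$. If the investments in cell $c$ are $b\in\prod_j[0,\bar b_j]$, the reward and the marginal reward of influencer $j$ are
\begin{align}
u_{cj}(b)=\rho_c\frac{x_{cj}+b_j}{S},\qquad v_{cj}(b)=\rho_c\frac{S-x_{cj}-b_j}{S^2},\qquad S=1+\sum_{j'}b_{j'}.
\end{align}
In round $k$, influencer $j$ invests $b_{ij}(k)\in[0,\bar b_j]$ in individual $i$, subject to $\sum_{k,i}b_{ij}(k)\le B_j=\alpha_jK$. Its total reward $U_j$ is the sum of its rewards over all rounds and individuals. Since at most $M_j=n\bar b_j$ can be spent per round, we assume $0<\alpha_j\le M_j$. We call influencer $j$ \emph{saturated} if $\alpha_j=M_j$.

Let $B_j(k)$ be the budget left before round $k$, and let $R_j=B_j(K+1)$. The number of remaining rounds is $h_k=K-k+1$, and the remaining budget rate is $A_j(k)=B_j(k)/h_k$.

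A feasible profile is \emph{online} if $b(k)$ depends only on $\omega_1,\dots,\omega_k$ and on an independent random seed. Its \emph{Nash gap} for influencer $j$ is
\begin{align}
G_j=\max_{\mathbf b_j'\ \text{feasible}}U_j(\mathbf b_j',\mathbf b_{-j})-U_j(\mathbf b_j,\mathbf b_{-j}).
\end{align}
As in \cite{BEB}, the deviation $\mathbf b_j'$ is chosen in hindsight, against the realized scenarios and the realized investments of the others.

\begin{definition}
An online profile is an $\epsilon$-Nash equilibrium if $\E G_j\le\epsilon K$ for all $j$. We write $\epsilon_K^*$ for the infimum of such $\epsilon$ over all online profiles, including centralized ones that know the whole instance.
\end{definition}

Until Section~\ref{sec:committed}, we make the following assumption. It is the condition for the strict concavity used in the uniqueness proof of \cite[Theorem 2]{BEB}.

\begin{assumption}\label{as}
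No individual is fully committed, i.e., $x_{cj}<1$ for all $c$ and $j$.
\end{assumption}

Throughout, the instance is fixed and $K$ is large. The letters $C,\kappa,\zeta$ denote positive constants that depend only on the instance and may change from line to line, and $|\cdot|$ is the Euclidean norm.

\section{Nash Equilibrium Strategies for the Fluid Game}\label{sec:fluid}

A \emph{table} for influencer $j$ is a vector $z_j\in[0,\bar b_j]^{\cC}$. A profile of tables $z$ prescribes investments $z_c\in\mathbb R^m$ in cell $c$ and $z(\omega)\in\mathbb R^{n\times m}$ in scenario $\omega$. Let $q$ have full support on $\Omega$ and let $a\in\prod_j[0,M_j]$. In the \emph{fluid game} $(q,a)$, influencer $j$ maximizes $\sum_cq_cu_{cj}(z_c)$ over the tables with $\sum_cq_cz_{cj}=a_j$.

A game with compact convex strategy sets and continuous payoffs that are concave in the player's own strategy has an equilibrium \cite[Theorem 1]{Rosen}. By the KKT conditions, a feasible $z$ is an equilibrium if and only if each $j$ has a \emph{price} $\theta_j$ with
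\begin{align}\label{eq:kkt}
z_{cj}>0\ \Rightarrow\ v_{cj}(z_c)\ge\theta_j,\qquad z_{cj}<\bar b_j\ \Rightarrow\ v_{cj}(z_c)\le\theta_j.
\end{align}
As $v\ge0$, prices can be taken nonnegative. Fix $\bar S\ge1+\sum_j\bar b_j$ and let
\begin{align}
\mu=\min_{c,j}\frac{\rho_c(1-x_{cj})}{\bar S^3},\qquad\Lambda=n(m+1),\qquad\eta=\frac{\mu}{\Lambda^2},\qquad\gamma=\sqrt{1-\mu^2/\Lambda^2}.
\end{align}

\begin{lemma}\label{lem:mono}
We have $v_{cj}\ge\mu$. The map $v_c=(v_{cj})_j$ is $\Lambda$-Lipschitz and satisfies $\langle v_c(b)-v_c(b'),b-b'\rangle\le-\mu|b-b'|^2$.
\end{lemma}
\begin{Proof}
Let $\pi_j=(x_{cj}+b_j)/S$. Then $\sum_j\pi_j\le1$ and $1-\pi_j\ge(1-x_{cj})/S$, which gives the first claim. The Jacobian of $v_c$ is $-\rho_cS^{-2}J$, where $J=I+(\mathbf 1-2\pi)\mathbf 1^\top$ has norm at most $m+1$. For $y\in\mathbb R^m$ and $s=\sum_jy_j$,
\[
y^\top Jy=\sum_j(1-\pi_j)y_j^2+\sum_j\pi_j(s-y_j)^2+\Big(1-\sum_j\pi_j\Big)s^2\ge\sum_j(1-\pi_j)y_j^2.
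\]
Integrating along the segment from $b'$ to $b$ completes the proof.
\end{Proof}

Write $[s]_j=\min\{\max\{s,0\},\bar b_j\}$ and $\|z\|_q^2=\sum_cq_c|z_c|^2$. Define the map
\begin{align}
\Psi_{q,a}(z)_{cj}=[z_{cj}+\eta v_{cj}(z_c)-\tau_j]_j,
\end{align}
where $\tau_j$ is chosen so that $\sum_cq_c\Psi_{q,a}(z)_{cj}=a_j$. This is the $\|\cdot\|_q$-projection of $z+\eta v(z)$ onto the feasible set of the fluid game.

\begin{lemma}\label{lem:contr}
The fluid game has a unique equilibrium $z(q,a)$. With $z^*=z(p,\alpha)$, we have for all $z,q,a$,
\begin{align}
\|\Psi_{q,a}(z)-z^*\|_p&\le\gamma\|z-z^*\|_p+C(|q-p|+|a-\alpha|),\label{eq:contr}\\
|z(q,a)-z^*|&\le C(|q-p|+|a-\alpha|).\label{eq:stab}
\end{align}
\end{lemma}
\begin{Proof}
By Lemma~\ref{lem:mono}, the map $b\mapsto b+\eta v_c(b)$ has Lipschitz constant at most $(1-2\eta\mu+\eta^2\Lambda^2)^{1/2}=\gamma$. Hence $\Psi_{q,a}$ is a $\gamma$-contraction for $\|\cdot\|_q$. By (\ref{eq:kkt}), its fixed points are exactly the equilibria.

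Let $z'=\Psi_{q,a}(z)$ and $z''=\Psi_{p,\alpha}(z)$. For a fixed $j$, these tables differ only through $\tau_j$, so all differences $z'_{cj}-z''_{cj}$ have the same sign. Thus
\[
\sum_cp_c|z'_{cj}-z''_{cj}|=\Big|\sum_cp_cz'_{cj}-\alpha_j\Big|\le|a_j-\alpha_j|+C|q-p|.
\]
Together with $\|z''-z^*\|_p\le\gamma\|z-z^*\|_p$, this gives (\ref{eq:contr}). Taking $z=z(q,a)$ gives (\ref{eq:stab}).
\end{Proof}

Let $v^*_{cj}=v_{cj}(z_c^*)$ and $H_j=\{c:z^*_{cj}>0\}$. The prices of an unsaturated influencer form the interval $[\theta_j^-,\theta_j^+]$, where
\[
\theta_j^-=\max\{v^*_{cj}:z^*_{cj}<\bar b_j\},\qquad\theta_j^+=\min\{v^*_{cj}:c\in H_j\}.
\]
We say that it has a \emph{price gap} if $\theta_j^-<\theta_j^+$. In that case, $z_j^*$ equals $\bar b_j$ on $H_j$ and $0$ elsewhere. Hence $\alpha_j$ is one of the finitely many \emph{exceptional rates} $\bar b_j\sum_{c\in H}p_c$ with $H\subsetneq\cC$. Finally, let
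\[
X_j(k)=\sum_iz^*_{(\omega_k,i)j}-\alpha_j,\qquad\sigma_j^2=\E X_j(k)^2.
\]
The variables $X_j(k)$ are i.i.d.\ over $k$, have mean zero, and lie in an interval of length $M_j$.

\begin{definition}
An instance is \emph{balanced} if $\sigma_j=0$ for all $j$. It is \emph{critical} if some influencer has both a price gap and $\sigma_j>0$. Otherwise, it is \emph{regular}.
\end{definition}

\begin{example}
Let $n=1$, $m=2$, $\bar b_1=\bar b_2=1/100$ and $\alpha_1=\alpha_2=a$. Let the opinions be $(0.2,0.8)$ or $(0.8,0.2)$ with equal probability. An influencer's marginal reward exceeds $0.76$ in the scenario where it is behind and is at most $0.21$ in the other, so it fills the former first. The instance is critical for $a=1/200$, balanced for $a=1/100$, and regular for every other $a\in(0,1/100)$.
\end{example}

We bound Nash gaps by weak duality. The next lemma does not need Assumption~\ref{as}. Under that assumption, its condition (iii) is vacuous.

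\begin{lemma}\label{lem:cert}
Let $z^*$ be an equilibrium of the fluid game $(p,\alpha)$ and let $\theta\ge0$ be a price of influencer $j$. There are $\zeta,C>0$ with the following property. Suppose that in each round $k$ of a set $\mathcal I$ we have $b(k)=z^k(\omega_k)$, where
\begin{itemize}
\item[(i)] $|z^k-z^*|\le\zeta$;
\item[(ii)] $z^k_{cj}=z^*_{cj}$ whenever $v^*_{cj}\ne\theta$;
\item[(iii)] $z^k_{cj'}=0$ for all $j'\ne j$ whenever $v^*_{cj}=0$.
\end{itemize}
Then $G_j\le C\big(R_j+K-|\mathcal I|+\sum_{k\in\mathcal I}|z^k-z^*|^2\big)$.
\end{lemma}
\begin{Proof}
A feasible deviation spends at most $R_j$ more than $\mathbf b_j$. Hence $G_j\le\theta R_j+\sum_{k,i}\psi_{ik}$, where, with $c=(\omega_k,i)$ and $b=(b_{ij'}(k))_{j'}$,
\[
\psi_{ik}=\max_{s\in[0,\bar b_j]}\{u_{cj}(s,b_{-j})-u_{cj}(b)-\theta(s-b_j)\}\le C.
\]
Let $k\in\mathcal I$. If $v^*_{cj}>\theta$, then $b_j=\bar b_j$ by (ii), and $v_{cj}(b)>\theta$ for small $\zeta$. Thus $\psi_{ik}=0$ by concavity. The case $v^*_{cj}<\theta$ is symmetric. If $v^*_{cj}=\theta>0$, then $1-x_{cj}+\sum_{j'\ne j}b_{j'}\ge\kappa$ for small $\zeta$. So $u_{cj}(\cdot,b_{-j})$ is strongly concave, and $\psi_{ik}\le C(v_{cj}(b)-\theta)^2\le C|z^k-z^*|^2$. If $v^*_{cj}=\theta=0$, then $x_{cj}=1$, and by (iii) the function $u_{cj}(\cdot,b_{-j})$ is constant. Again $\psi_{ik}=0$.
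\end{Proof}

On a balanced instance, playing $z^*(\omega_k)$ spends exactly $\alpha_j$ in every round. Lemma~\ref{lem:cert} with $\mathcal I=[K]$ then gives $\epsilon^*_K=0$, which is the first case of (\ref{eq:main}).

\section{Nash Equilibrium Strategies for the Online Game With Private Budgets}\label{sec:upper}

In this section, influencer $j$ knows $K$, its own budget and cap, and the common bound $\bar S$. It sees the opinions and weights of the current scenario. After each round, it learns the total investment in each individual. This total can be read off its own reward from that individual whenever the reward is positive. It knows neither $p$ nor the other budgets.

The rounds are divided into consecutive \emph{epochs}. An epoch ends as soon as it contains every scenario seen since round $1$. All influencers therefore agree on the epochs. For $k\ge2$, let $\hat p(k)$ be the empirical distribution of $\omega_1,\dots,\omega_{k-1}$, let $\cC_k$ be the set of cells of these scenarios, and let
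\begin{align}
r_k=2\sqrt{\frac{\log K}{k-1}}+2\sqrt{\frac{\log K}{h_k}}.
\end{align}
Algorithm~\ref{alg} takes one projected gradient step per epoch, aiming to spend at the rate $A_j(k)$. If the spending curve $\Phi$ has a long flat piece at a height close to $A_j(k)$, the algorithm \emph{snaps} its target to that height. The length requirement ensures that, away from the two ends of the horizon, only influencers with a price gap snap.

\begin{algorithm}[t]
\caption{Projected Gradient Play With Snapping (Influencer $j$)}\label{alg}
\begin{algorithmic}[1]
\State If $j$ is saturated, use $z_j\equiv\bar b_j$ and $a_j\equiv M_j$ throughout. Otherwise, set $z_j\equiv0$ and continue.
\For{$k=1,\dots,K$}
\If{$k\ge2$ and an epoch starts in round $k$}
\State $\eta_k\gets\min_{c\in\cC_k,\,j'}\rho_c(1-x_{cj'})/(\bar S^3\Lambda^2)$, and $y_c\gets z_{cj}+\eta_kg_{cj}$ for $c\in\cC_k$
\State Let $\Phi(\tau)=\sum_{c\in\cC_k}\hat p_c(k)[y_c-\tau]_j$
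\If{$\Phi\equiv a$ on an interval of length $\sqrt{r_k}$ for some $a$ with $|a-A_j(k)|\le M_jr_k$}
\State $a_j(k)\gets$ the smallest such $a$ \Comment{snap}
\Else
\State $a_j(k)\gets\min\{A_j(k),M_j\}$
\EndIf
\State Solve $\Phi(\tau)=a_j(k)$ and set $z_{cj}\gets[y_c-\tau]_j$ for $c\in\cC_k$
\EndIf
\State Observe $\omega_k$. Invest $z_j(\omega_k)$ if the remaining budget allows, and nothing otherwise.
\State For each cell $c$ of $\omega_k$, store the realized marginal reward $v_{cj}$ as $g_{cj}$.
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:upper}
Let $m\ge1$ and let Assumption~\ref{as} hold. If all influencers follow Algorithm~\ref{alg}, the resulting profile is an $\epsilon$-Nash equilibrium with $\epsilon=\mathcal{O}(\log^2K/K)$. If the instance is not critical, then $\epsilon=\mathcal{O}(\log K/K)$.
\end{theorem}
\begin{Proof}
Let $z^k$ be the tables used in round $k$. They are determined by $\omega_1,\dots,\omega_{k-1}$. Let $s_j(k)=\sum_iz^k_{(\omega_k,i)j}$ be the planned spending, and define the martingales
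\[
N_j(k)=\sum_{l<k}\frac{s_j(l)-\sum_cp_cz^l_{cj}}{h_{l+1}}.
\]
Put $\delta_k=k^{-1/2}+h_k^{-1/2}$, so that $r_k$ is of order $\delta_k\sqrt{\log K}$. We have $r_l\le2r_k$ for $k/2<l\le k$. Splitting the sums at $l=K/2$ gives
\begin{align}\label{eq:sums}
\sum_{l<k}\frac{\delta_l}{h_l}\le\frac{C}{\sqrt{h_k}},\qquad\sum_{2\le l<k}\frac{r_l^2}{h_l}\le C\Big(\frac{\log^2K}{K}+\frac{\log K}{h_k}\Big)\le C(\delta_k+r_k^2).
\end{align}

Let $d=\lceil2\log K/\min_\omega p(\omega)\rceil$. Let $\mathcal E$ be the event that every $d$ consecutive rounds contain all scenarios and that, for all $j$ and $2\le k\le K$,
\begin{align}
&|\hat p(k)-p|\le C\sqrt{\log K/k},\qquad|N_j(k)|\le3M_j\sqrt{\log K/h_k},\label{eq:E1}\\
&\Big|\frac1{k-1}\sum_{l<k}X_j(l)-\frac1{h_k}\sum_{l\ge k}X_j(l)\Big|\le\frac{M_jr_k}2.\label{eq:E2}
\end{align}
Since $\sum_{l<k}h_{l+1}^{-2}\le2/h_k$, the Hoeffding and Azuma inequalities and a union bound give $\PP(\mathcal E^c)\le C/K$. As $G_j\le nK$, the event $\mathcal E^c$ contributes $\mathcal{O}(1)$ to $\E G_j$. From now on we work on $\mathcal E$, where every epoch has at most $d$ rounds.

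Let $e(k)$ be the first round of the epoch containing $k$. For $k\ge2$, let $w(k)=|a(e(k))-A(e(k))|$. Let $\Gamma\ge5$ be a large integer constant and put $K_0=K-\Gamma d$. Let $k_1\le(\Gamma+1)d$ be the first epoch start with $k_1\ge\Gamma d$, and put $\mathcal I=\{k_1,\dots,K_0\}$. On $\mathcal I$ we have $r_k\le C/\sqrt\Gamma$. The constants in Steps 1--4 do not depend on $\Gamma$, so we may take $r_k$ on $\mathcal I$ as small as those steps require.

\emph{Step 1: The budget rates stay close to $\alpha$.} We prove by induction on $k\le K_0$ that
\begin{align}\label{eq:Acrude}
|A(k)-\alpha|\le C\sqrt{\log K/h_k}.
\end{align}
A saturated influencer has $A_j\equiv M_j$. So for large $\Gamma$, (\ref{eq:Acrude}) implies $\alpha_j/2\le A_j(k)\le M_j$ and $B_j(k)\ge M_j$ for all $j$. Only these consequences are used in the inductive step. If they hold before round $k$, all earlier plans were affordable, and
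\[
A_j(l+1)-A_j(l)=\frac{A_j(l)-s_j(l)}{h_{l+1}}\qquad(l<k).
\]
It follows that, for $2\le l'\le l\le k$,
\begin{align}\label{eq:drift}
|A(l)-A(l')|+|\hat p(l)-\hat p(l')|\le C(l-l')\Big(\frac1{h_l}+\frac1l\Big)\le C\,\frac{l-l'}{d}\,r_l^2.
\end{align}
It also follows that $A_j(k)-\alpha_j=-N_j(k)+\sum_{l<k}\phi_j(l)/h_{l+1}$, where $\phi_j(l)=A_j(l)-\sum_cp_cz^l_{cj}$. The rounds $l\le2d$ contribute at most $Cd/K\le C/\sqrt K$ to this sum. For $l>2d$ and $e=e(l)$, we have
\[
\phi_j(l)=[A_j(l)-A_j(e)]+[A_j(e)-a_j(e)]+\sum_c(\hat p_c(e)-p_c)z^l_{cj}.
\]
Using (\ref{eq:drift}), we obtain
\begin{align}\label{eq:A}
|A(k)-\alpha|\le|N(k)|+\frac C{\sqrt K}+C\sum_{2d<l<k}\frac{w(l)+|\hat p(l)-p|+r_l^2}{h_l}.
\end{align}
In this sum, $r_l\le C$ and $w(l)\le Cr_{e(l)}\le Cr_l$. Each numerator is therefore at most $Cr_l$, and (\ref{eq:sums}) and (\ref{eq:E1}) give (\ref{eq:Acrude}).

\emph{Step 2: The tables stay close to $z^*$.} If an epoch starts at $e$ with $d<e\le K_0$, the preceding epoch contained all scenarios and all its plans were carried out. Thus $\eta_e=\eta$ and $z^e=\Psi_{\hat p(e),a(e)}(z^{e-1})$.

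Let $4d\le k\le K_0$, and let $e(k)=e_0>e_1>\cdots$ be the epoch starts in reverse order. Then $k-e_t<(t+1)d$, so $e_t>k/2$ for $t<t_*=\lfloor k/(2d)\rfloor$. Iterating (\ref{eq:contr}) gives
\[
|z^k-z^*|\le C\gamma^{t_*}+C\sum_{t<t_*}\gamma^t\big(|\hat p(e_t)-p|+|A(e_t)-\alpha|+w(e_t)\big).
\]
Here $\gamma^{t_*}\le Cd/k\le Cr_k^2$. By (\ref{eq:drift}) and $\sum_t(t+1)\gamma^t<\infty$,
\begin{align}\label{eq:z}
|z^k-z^*|\le C\Big(|\hat p(k)-p|+|A(k)-\alpha|+r_k^2+\max_{k/2<l\le k}w(l)\Big)\le Cr_k.
\end{align}

\emph{Step 3: The effect of snapping.} Fix an unsaturated $j$ and an epoch start $e\in\mathcal I$, and write $r=r_e$. By (\ref{eq:z}), the vector $y$ in the algorithm and the new table satisfy
\begin{align}\label{eq:y}
|y_c-z^*_{cj}-\eta v^*_{cj}|\le Cr,\qquad|z^e_{cj}-z^*_{cj}|\le Cr\qquad(c\in\cC).
\end{align}
If $z_j^*$ is a vertex of $[0,\bar b_j]^{\cC}$, this implies
\begin{align}\label{eq:plateau}
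\Big|\min_{c\in H_j}y_c-\bar b_j-\max_{c\notin H_j}y_c-\eta(\theta_j^+-\theta_j^-)\Big|\le Cr.
\end{align}

Suppose that $j$ snaps. Each function $[y_c-\tau]_j$ is constant on the flat piece of $\Phi$, so $z_j^e$ is a vertex. The point $z_j^*$ has a positive distance from every vertex other than itself. For small $r$, (\ref{eq:y}) therefore forces $z^e_j=z^*_j$. The flat piece is then $[\max_{c\notin H_j}y_c,\ \min_{c\in H_j}y_c-\bar b_j]$, and (\ref{eq:plateau}) gives $\eta(\theta_j^+-\theta_j^-)\ge\sqrt r-Cr>0$. Hence \emph{only an influencer with a price gap can snap, and it snaps to $z_j^*$.}

Conversely, let $j$ have a price gap. By (\ref{eq:plateau}), this flat piece exists and is longer than $\sqrt r$. Its height is
\[
\hat a=\sum_c\hat p_c(e)z^*_{cj}=\alpha_j+\frac1{e-1}\sum_{l<e}X_j(l).
\]
Each $[y_c-\tau]_j$ is nonincreasing in $\tau$, so there are three cases:
\begin{itemize}
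\item[(a)] $|A_j(e)-\hat a|\le M_jr$, and $z_j^e=z_j^*$;
\item[(b)] $A_j(e)>\hat a+M_jr$, there is no snap, and $z_j^e\ge z_j^*$ in every cell;
\item[(c)] $A_j(e)<\hat a-M_jr$, there is no snap, and $z_j^e\le z_j^*$ in every cell.
\end{itemize}

We claim that (b) and (c) cannot both occur during $\mathcal I$. Consider the surplus that $j$ would be left with if it played $z_j^*$ from round $k$ on,
\[
D(k)=B_j(k)-\sum_{l\ge k}(\alpha_j+X_j(l)).
\]
It satisfies $D(k+1)=D(k)-\sum_i(z^k-z^*)_{(\omega_k,i)j}$. By (\ref{eq:E2}), we have $|D(e)/h_e-(A_j(e)-\hat a)|\le M_jr/2$.

In case (a), $D$ is constant over the epoch. In case (b), $D(e)>M_jrh_e/2\ge M_jr\Gamma d/2$. Over the epoch, $D$ is nonincreasing and falls by at most $Crd$, so it stays positive when $\Gamma$ is large. In case (c), symmetrically, $D$ is negative, is nondecreasing, and stays negative. Thus $D$ keeps its sign on $\mathcal I$, which proves the claim. The argument also shows that $|D|$ is nonincreasing on $\mathcal I$.

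\emph{Step 4: One price works for all of $\mathcal I$.} A saturated influencer has $G_j=0$, so let $j$ be unsaturated. Take $\theta=\theta_j^+$ if $j$ has a price gap and case (c) occurs. Otherwise, take $\theta=\theta_j^-$. We verify condition (ii) of Lemma~\ref{lem:cert} at each epoch start $e\in\mathcal I$, and we may assume $z_j^e\ne z_j^*$.

By (\ref{eq:y}), the threshold $\tau$ of the algorithm satisfies
\begin{align}\label{eq:tau}
z^e_{cj}>0\ \Rightarrow\ \tau\le\eta v^*_{cj}+Cr,\qquad z^e_{cj}<\bar b_j\ \Rightarrow\ \tau\ge\eta v^*_{cj}-Cr.
\end{align}
For small $r$, these implications apply to the cells that define $\theta_j^+$ and $\theta_j^-$, respectively. They give $\eta\theta_j^--Cr\le\tau\le\eta\theta_j^++Cr$. In case (b), some $c\notin H_j$ has $z^e_{cj}>0$, so $\tau\le\eta\theta_j^-+Cr$. In case (c), some $c\in H_j$ has $z^e_{cj}<\bar b_j$, so $\tau\ge\eta\theta_j^+-Cr$. With or without a price gap, we get $|\tau-\eta\theta|\le Cr$. Hence
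\[
|y_c-\tau-z^*_{cj}-\eta(v^*_{cj}-\theta)|\le Cr.
\]
If $v^*_{cj}>\theta$, then $z^*_{cj}=\bar b_j$ and $y_c-\tau>\bar b_j$ for small $r$. If $v^*_{cj}<\theta$, then $z^*_{cj}=0$ and $y_c-\tau<0$. This proves (ii), and (i) follows from (\ref{eq:z}).

\emph{Step 5: Summation.} We now fix $\Gamma$. Since $R_j\le B_j(K_0)\le M_j(\Gamma d+1)$, Lemma~\ref{lem:cert} gives
\begin{align}\label{eq:G}
G_j\le C\log K+C\sum_{k\in\mathcal I}|z^k-z^*|^2.
\end{align}
By (\ref{eq:z}) and $\sum_kr_k^2\le C\log^2K$, the first assertion follows.

Now suppose that the instance is not critical. An influencer with a price gap then has $X_j\equiv0$. For it, $\hat a=\alpha_j$ and $D(1)=0$, so $|D(e)|\le|D(k_1)|\le M_jk_1\le C\log K$ for $e\in\mathcal I$. A snap thus moves its target by $|A_j(e)-\alpha_j|=|D(e)|/h_e\le C\log K/h_e$. No other influencer snaps during $\mathcal I$, so $w(l)\le Cr_l^2$ on $\mathcal I$. The same bound holds for $2d<l<k_1$, where $w(l)\le Cr_l$ and $r_l\ge\kappa$. Substituting into (\ref{eq:A}) and (\ref{eq:z}), and using (\ref{eq:sums}), we get for $k\in\mathcal I$,
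\[
|z^k-z^*|\le C\Big(|\hat p(k)-p|+|N(k)|+\sum_{2d<l<k}\frac{|\hat p(l)-p|}{h_l}+\delta_k+r_k^2\Big).
\]
Unconditionally, $\E|\hat p(l)-p|^2\le C/l$ and $\E|N(k)|^2\le C/h_k$. By Minkowski's inequality and (\ref{eq:sums}), the right side has second moment at most $C(\delta_k^2+r_k^4)$. Finally,
\[
\sum_{k=\Gamma d}^{K_0}(\delta_k^2+r_k^4)\le C\log K+\frac{C\log^2K}{d}\le C\log K.
\]
With (\ref{eq:G}), this proves the second assertion.
\end{Proof}

The Nash gap holds the rivals' investments fixed, whereas a learning rule may react to a deviation. With public budgets, as in \cite{BEB}, and public caps, this reaction can be removed.

\begin{corollary}
Suppose that all budgets and caps are public. Then the rates of Theorem~\ref{thm:upper} are attained by an $\epsilon$-Nash equilibrium of the dynamic game itself: no influencer gains more than $\epsilon K$ in expectation by switching to another policy, even one that knows all future scenarios.
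\end{corollary}
\begin{Proof}
Let each influencer simulate the joint run of Algorithm~\ref{alg} from the scenarios alone and play its own part. A deviation by $j$ then leaves $\mathbf b_{-j}$ unchanged, so it gains at most $G_j$.
\end{Proof}

\section{Lower Bounds for Online Strategies}\label{sec:lower}

We first relate the Nash gaps to the offline game, in which the scenarios are known in advance. Let $\mathbf b^\circ$ be an offline equilibrium, with marginal rewards $v^\circ_{ij}(k)$ and prices $\theta_j^\circ\ge0$ as in (\ref{eq:kkt}). It spends every budget, because marginal rewards are positive. For any feasible $\mathbf b$,
\begin{align}\label{eq:Delta}
\Delta_j:=\sum_{k,i}v^\circ_{ij}(k)\big(b^\circ_{ij}(k)-b_{ij}(k)\big)=\theta_j^\circ R_j+\sum_{k,i}|v^\circ_{ij}(k)-\theta_j^\circ|\,|b^\circ_{ij}(k)-b_{ij}(k)|\ge0.
\end{align}

\begin{lemma}\label{lem:gap}
Every feasible $\mathbf b$ satisfies $\sum_jG_j\ge\frac\mu\Lambda\big(\sum_j\Delta_j+\frac\mu2|\mathbf b-\mathbf b^\circ|^2\big)$.
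\end{lemma}
\begin{Proof}
Let $s=\mu/\Lambda$. The deviation $\mathbf b_j+s(\mathbf b_j^\circ-\mathbf b_j)$ is feasible, so
\[
G_j\ge s\langle\nabla_jU_j(\mathbf b),\mathbf b_j^\circ-\mathbf b_j\rangle-\tfrac12\Lambda s^2|\mathbf b_j^\circ-\mathbf b_j|^2.
\]
By Lemma~\ref{lem:mono}, the inner products sum to at least $\sum_j\Delta_j+\mu|\mathbf b-\mathbf b^\circ|^2$.
\end{Proof}

In particular, $\mathbf b^\circ$ is unique. The lemma also extends \cite[Corollary 3]{BEB} from two influencers to any number, and from utilities to investments.

\begin{corollary}
Every online $\epsilon$-Nash equilibrium satisfies $\frac1K\E|\mathbf b-\mathbf b^\circ|^2\le C\epsilon$ and $\frac1K\E|U_j(\mathbf b)-U_j(\mathbf b^\circ)|\le C\sqrt\epsilon$ for all $j$.
\end{corollary}
\begin{Proof}
Use Lemma~\ref{lem:gap} and $|U_j(\mathbf b)-U_j(\mathbf b^\circ)|\le C\sqrt K|\mathbf b-\mathbf b^\circ|$.
\end{Proof}

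\begin{theorem}\label{thm:lower}
Under Assumption~\ref{as}, $\epsilon_K^*=\Omega(\log K/K)$ on every regular instance, and $\epsilon_K^*=\Omega(\log^2K/K)$ on every critical instance.
\end{theorem}
\begin{Proof}
Fix an online profile and put $\mathcal G=1+\sum_j\E G_j$. We may assume $\mathcal G\le\log^2K$. Choose $j$ with $\sigma=\sigma_j>0$, and with a price gap if the instance is critical. This influencer is unsaturated, so $\theta_j^\circ\ge\mu$. Let
\[
f_k=\sum_i\big(z^*_{(\omega_k,i)j}-b_{ij}(k)\big),\qquad W=\sum_kX_j(k).
\]
Thus $f_k$ is the amount saved in round $k$ relative to $z^*$, and $R_j=\sum_kf_k-W\ge0$.

Let $\bar p$ be the empirical distribution of all $K$ scenarios, and let $\mathcal F=\{|\bar p-p|\le\zeta\}$ for a small $\zeta$. The event $\mathcal F^c$ has exponentially small probability, so it contributes $\mathcal{O}(1)$ to (\ref{eq:f}) and (\ref{eq:O}) below. On $\mathcal F$, the KKT conditions give $b^\circ(k)=z^\circ(\omega_k)$ with $z^\circ=z(\bar p,\alpha)$. By (\ref{eq:stab}),
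\[
\sum_k|b^\circ(k)-z^*(\omega_k)|^2\le CK|\bar p-p|^2,
\]
and the right side has bounded expectation. Lemma~\ref{lem:gap} and (\ref{eq:Delta}) therefore give
\begin{align}\label{eq:f}
\E\Big[R_j+\sum_kf_k^2\Big]\le C\mathcal G.
\end{align}

Let $Q_h=\sum_{k>K-h}f_k$. Hardy's inequality \cite{HLP} states that $\sum_h(h^{-1}\sum_{l\le h}y_l)^2\le4\sum_ly_l^2$ for every real sequence $y$. Applied to $f_K,f_{K-1},\dots,f_1$, it gives
\begin{align}\label{eq:hardy}
\sum_{K^{1/4}\le h\le K^{1/3}}\frac{\E Q_h^2}{h^2}\le C\mathcal G.
\end{align}
For $h$ in this range, write
\begin{align}\label{eq:Q}
Q_h=Y+Z+R_j,\qquad Y=\sum_{k\le K-h}(X_j(k)-f_k),\qquad Z=\sum_{k>K-h}X_j(k).
\end{align}
Since the profile is online, $Z$ is independent of $(Y,W-Z)$. By the Berry--Esseen theorem, the distribution function of $Z/(\sigma\sqrt h)$ is uniformly within $C/\sqrt h$ of that of a standard normal variable $\xi$. All $o(1)$ terms below are uniform in $h$.

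\emph{Regular instances.} Conditioning on $Y$ gives $\PP(|Y+Z|\le\sigma\sqrt h/2)\le1/\sqrt{2\pi}+o(1)$. By (\ref{eq:f}) and Markov's inequality, $\PP(R_j>\sigma\sqrt h/4)=o(1)$. So $|Q_h|\ge\sigma\sqrt h/4$ with probability at least $1/2$. Thus $\E Q_h^2\ge\kappa h$, and (\ref{eq:hardy}) yields $\mathcal G\ge\kappa\log K$.

\emph{Critical instances.} Suppose that $\mathcal F$ holds and $W>0$. Then the budget does not suffice to invest $\bar b_j$ at every occurrence of $H_j$, so $z^\circ_{cj}<\bar b_j$ for some $c\in H_j$. Hence $\theta_j^\circ\ge v_{cj}(z_c^\circ)$. For small $\zeta$, this exceeds the offline marginal reward of $j$ in every cell outside $H_j$ by at least $(\theta_j^+-\theta_j^-)/2$. So $z_j^\circ$ vanishes outside $H_j$, and by (\ref{eq:Delta}), $\Delta_j$ is at least $\kappa$ times the total investment of $j$ outside $H_j$. That total is at least $\sum_kf_k^-$, where $f^-=\max\{-f,0\}$. Lemma~\ref{lem:gap} now gives
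\begin{align}\label{eq:O}
\E V\le C\mathcal G,\qquad\text{where }V=\mathbf 1_{\{W>0\}}\Big(R_j+\sum_kf_k^-\Big).
\end{align}
By (\ref{eq:Q}), we have $V\ge R_j-Q_h=-(Y+Z)$ whenever $W>0$.

Let $\mathcal A=\{W-Z\ge\sqrt K\}$. The normal approximation gives $\PP(\mathcal A)\ge\kappa_0$ for a constant $\kappa_0>0$. Since $|Z|\le M_jK^{1/3}$, we have $W>0$ on $\mathcal A$. Let $u=\frac\sigma4\sqrt{h\log h}$. For large $K$,
\[
\PP(Z\le-2u)\ge\PP\big(\xi\ge\tfrac12\sqrt{\log h}\big)-C/\sqrt h\ge h^{-1/4},
\]
because the normal tail here is $h^{-1/8+o(1)}$. On $\mathcal A\cap\{Y\le u\}\cap\{Z\le-2u\}$ we have $V\ge u$. By independence and (\ref{eq:O}),
\[
\PP(\mathcal A\cap\{Y\le u\})\le\frac{C\mathcal G\,h^{1/4}}{u}=o(1).
\]
Therefore $\PP(Y>u)\ge\kappa_0/2$. Also, $\PP(Z\ge0)\ge1/3$ and $R_j\ge0$, so $\PP(Q_h>u)\ge\kappa_0/6$. Thus $\E Q_h^2\ge\kappa h\log h$, and (\ref{eq:hardy}) yields $\mathcal G\ge\kappa\log^2K$.

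In both cases, the result follows from $\max_j\E G_j\ge(\mathcal G-1)/m$.
\end{Proof}

Theorems~\ref{thm:upper} and~\ref{thm:lower} complete the proof of (\ref{eq:main}).

\section{Online Games With Fully Committed Individuals}\label{sec:committed}

We now drop Assumption~\ref{as}. Away from the exceptional rates, the logarithmic bound survives. The profile that attains it uses $p$ and all budgets, which are also known in \cite{BEB}.

\begin{theorem}\label{thm:generic}
For every instance in which no $\alpha_j$ is an exceptional rate, $\epsilon_K^*=\mathcal{O}(\log K/K)$.
\end{theorem}
\begin{Proof}
Fix any equilibrium $z^*$ of the fluid game $(p,\alpha)$. Saturated influencers always invest their caps and have $G_j=0$. Every other influencer $j$ has a cell $c_j$ with $0<z^*_{c_jj}<\bar b_j$, since $\alpha_j$ is not exceptional. Its price is $v^*_{c_jj}$. Let $z_j^k$ agree with $z_j^*$ except that
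\[
z^k_{c_jj}=z^*_{c_jj}+\frac{A_j(k)-\alpha_j}{p_{c_j}}.
\]
Let $\nu$ be the first round $k$ with $|A(k)-\alpha|>\zeta$ or $h_k\le\Gamma\log K$. Influencer $j$ plays $z_j^k$ before round $\nu$ and invests nothing from then on. For small $\zeta$, these tables are valid and affordable.

Before round $\nu$, the conditional mean of the spending is $A_j(k)$. So $A_j(\min\{k,\nu\})$ is a martingale whose increments are bounded by $M_j/h_{k+1}$. This gives $\E[\mathbf 1_{\{k<\nu\}}|z^k-z^*|^2]\le C/h_k$. For large $\Gamma$, Azuma's inequality gives $\PP(|A(\nu)-\alpha|>\zeta)\le C/K$. Outside that event, $h_\nu$ and $R_j$ are $\mathcal{O}(\log K)$.

We apply Lemma~\ref{lem:cert} with $\mathcal I=\{k:k<\nu\}$. Conditions (i) and (ii) hold by construction. If $v^*_{cj}=0$ and $j'\ne j$, then $z^*_{cj'}=0$, so $c\ne c_{j'}$ and $z^k_{cj'}=0$. This is (iii). Taking expectations gives $\E G_j\le C\log K$.
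\end{Proof}

At an exceptional rate, an influencer may learn only gradually that it has a surplus, and the best use of that surplus may be to target a rival's committed supporters. The rival then gains in hindsight by concentrating its defense on the later rounds. This makes the error polynomially larger.

\begin{theorem}\label{thm:sqrt}
There is an instance with $m=n=|\Omega|=2$ for which $\epsilon_K^*=\Omega(1/\sqrt K)$.
\end{theorem}
\begin{Proof}
Let $L=\left[\begin{smallmatrix}0&0\\-1&1\end{smallmatrix}\right]$ and $T=\log4$, so that $\rho=(7/4,1/4)$. Individual 2 always has opinions $(0,1)$. With equal probability, individual 1 is \emph{neutral}, with opinions $(1/2,1/2)$, or \emph{committed}, with opinions $(1,0)$. Both caps equal $\beta=1/20$, and $(\alpha_1,\alpha_2)=(\beta/2,3\beta/2)$.

For all investments, the marginal reward of influencer 1 is at least $0.72$ on the neutral individual 1, lies in $[0.2,0.25]$ on individual 2, and is at most $0.09$ on the committed individual 1. That of influencer 2 is at least $0.72$ on individual 1 and at most $0.02$ on individual 2.

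Let $N$ be the number of neutral rounds and let $D=\beta(K/2-N)$. By the KKT conditions, the following profile $\mathbf b^\circ$ is an offline equilibrium, and it spends both budgets. Influencer 2 invests $(\beta,\beta/2)$ in the two individuals in every round. If $D<0$, influencer 1 invests $B_1/N$ in individual 1 in each neutral round. If $D\ge0$, it invests $\beta$ there, and $D/K$ in individual 2 in every round. All other investments are zero.

Fix an online profile $\mathbf b$ and put $G=G_1+G_2$. The game is constant-sum, so for every feasible $\mathbf b_2'$,
\begin{align}\label{eq:saddle}
G\ge U_1(\mathbf b_1^\circ,\mathbf b_2)-U_1(\mathbf b_1,\mathbf b_2')\ge U_1(\mathbf b^\circ)-U_1(\mathbf b_1,\mathbf b_2').
\end{align}
Let $\Delta=U_1(\mathbf b^\circ)-U_1(\mathbf b_1,\mathbf b_2^\circ)$. By (\ref{eq:saddle}) and concavity, $G\ge\Delta\ge\Delta_1\ge0$, with $\Delta_1$ as in (\ref{eq:Delta}). Let $P$ and $P'$ be the total investments of influencer 1 in individual 2 during the first $\lfloor K/2\rfloor$ rounds and during the remaining rounds. Let $P''$ be its total investment in the committed individual 1.

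If $D<0$, then $\theta_1^\circ\ge0.72$, and (\ref{eq:Delta}) gives
\begin{align}\label{eq:neg}
G\ge0.4P.
\end{align}

If $D\ge0$, we take $\theta_1^\circ$ to be the offline marginal reward on individual 2. Then (\ref{eq:Delta}) gives $\Delta\ge0.1(R_1+P'')$. Since $R_1+P''\ge D-P-P'$, it follows that $\Delta\ge\frac\beta{20}(D-P-P')$. Let $\mathbf b_2'$ agree with $\mathbf b_2^\circ$ on individual 1. On individual 2, let it invest $0$ in the first $\lfloor K/2\rfloor$ rounds and $3\beta/4$ afterwards, which is feasible for $K\ge3$. Influencer 1 earns $\frac14b_1/(1+b_1+b_2)$ from individual 2. Replacing $\mathbf b_2^\circ$ by $\mathbf b_2'$ therefore raises its early reward by at most $\beta P/8$ and lowers its late reward by at least $\beta P'/(16\cdot1.21)\ge\beta P'/20$. By (\ref{eq:saddle}),
\begin{align}\label{eq:pos}
G\ge\Delta+\frac{\beta P'}{20}-\frac{\beta P}8\ge\frac\beta{20}(D-4P).
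\end{align}

Now condition on the seed and on the first $\lfloor K/2\rfloor$ scenarios, which determine $P$. With probability at least $1/2$, the number of neutral rounds among them is within $\sqrt K$ of $K/4$. In that case, by the central limit theorem, the events $\{D<0\}$ and $\{D\ge\beta\sqrt K\}$ each have conditional probability at least $\kappa$. We use (\ref{eq:neg}) if $P\ge\beta\sqrt K/8$ and (\ref{eq:pos}) otherwise. This gives $\E G\ge\kappa\sqrt K$.
\end{Proof}

\begin{remark}
In this instance, replace the opinions $0$ and $1$ by $1/K$ and $1-1/K$. Every total reward changes by at most $2$, so every Nash gap changes by at most $4$. For each $K$, we thus obtain an instance that satisfies Assumption~\ref{as} and has $\epsilon_K^*\ge\kappa/\sqrt K-4/K$, with an absolute constant $\kappa$. Hence no bound of order $o(1/\sqrt K)$ holds uniformly over distributions. A similar non-uniformity is known for the multi-secretary problem \cite{AG}.
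\end{remark}

\section{Conclusion and Future Directions}

For every instance without fully committed individuals, we have shown that the best equilibrium error of the online influence maximization game is $0$, $\Theta(\log K/K)$ or $\Theta(\log^2K/K)$. One decentralized algorithm attains both nonzero rates with private budgets and an unknown distribution. With fully committed individuals, $\mathcal{O}(\log K/K)$ still holds at non-exceptional budget rates, whereas an error of order $1/\sqrt K$ can be necessary at exceptional ones.

We have not classified the instances that have both committed individuals and exceptional rates. It also remains open whether the same rates can be reached with private budgets by a rule that an influencer cannot manipulate through the reactions of its rivals. Scenario distributions with infinite support are a further direction.

\end{document}
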